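\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfe}{\mathbf{e}}
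\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\srv}{\mathrm{srv}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Reaching Load $r^{-1+\eps}$ in Coded Distributed Computing with
Polynomially Many Subfiles and Multicast Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a MapReduce job on $K$ servers, mapping each part of the input on $r$
servers allows the communication load of the shuffle to be lowered to about
$1/r$. The standard schemes pay for this with a large number of subfiles and
of multicast groups, and this overhead can cancel the benefit. Resolvable
designs reduce both numbers. For fixed $r$, however, each remains a power of
$K$ whose exponent grows linearly with the coding gain.

We show that the exponent need not grow at all. For every $\eps\in(0,1)$ there
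is a constant $C$ such that, for all $1\le r<K$, load $r^{-1+\eps}$ is
achievable with at most $K^C$ subfiles and at most $K^C$ groups, each of at
most $r+1$ servers. Every transmission is an XOR of whole intermediate values,
and each group decodes on its own. The placement comes from algebraic geometry
codes of odd characteristic. The constant $C$ is very large, so the result
concerns fundamental limits and is not a practical protocol.

We also prove a converse for schemes that map every subfile $r$ times and use
separately decoded groups of at most $r+1$ servers, with arbitrary codes inside
each group. In this class, a load $1/g(r)$ with $1\le g(r)\le r$ is achievable
with an exponent independent of $r$ if and only if
$\limsup_{r\to\infty}\log g(r)/\log r<1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A MapReduce job \cite{DeanG08} alternates local computation with an all-to-all
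exchange of data, the shuffle, which often takes most of the running time.
Building on coded caching \cite{MN14}, Li \emph{et al.} \cite{LMYA18} showed
that redundant computation shortens this exchange. If each subfile is mapped on
$r$ of the $K$ servers, the optimal communication load is
$\frac1r(1-\frac rK)$, which is $r$ times smaller than the uncoded load. Their
scheme uses $\binom Kr$ subfiles and $\binom K{r+1}$ multicast groups.

Konstantinidis and Ramamoorthy \cite{KR18,KR20} measured what these two numbers
cost in practice. They paid particular attention to the groups. In an MPI
implementation each group is a communicator, creating the communicators can
dominate the job, and libraries limit how many may exist. Using resolvable
designs, they obtained gain $r-1$ with $(K/r)^{r-1}$ subfiles and
$(K/r)^{r-1}(K/r-1)$ groups. Later designs \cite{WCJ20,FLCD} allow more
flexible parameters at a similar cost. In all of these schemes, for fixed $r$,
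each further unit of gain costs a further factor of order $K$.

In coded caching, where $r$ usually grows with $K$, there are schemes with
subexponential and even linear subpacketization \cite{SZG18,STD17,WPC26}. Like
the schemes above, they are \emph{one-shot}: every transmission is decoded by
itself, as in a placement delivery array \cite{YCTC17}. Lower bounds that are
exponential in the gain are known for several classes of one-shot schemes
\cite{YCTC17,SJTLD16}. Indeed, when $r$ is fixed and $K$ grows, a one-shot
scheme with integer gain $g\ge2$ needs $\Omega(K^{g-1})$ subfiles and
$\Omega(K^g)$ groups of bounded size (Theorem~\ref{thm:converse}(b) below).

This leaves open whether the difficulty raised in \cite{KR18} is inherent in
coded shuffling. If a cluster can afford only a fixed polynomial number of
small communicators, is its coding gain bounded? We prove that it is not. Load
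$r^{-1+\eps}$ is achievable for all $r<K$ with $K^{C}$ subfiles and $K^{C}$
groups of at most $r+1$ servers, where $C$ depends only on $\eps$. We also
prove that some power of $r$ must be given up when groups of this size decode
separately, even if they use nonlinear codes. We know of no earlier scheme that
attains arbitrarily large gain with a fixed exponent and with $r$ independent
of $K$.

Our scheme runs one small index code in every group. The code is binary, while
the assignment of subfiles and groups is linear over a field of odd
characteristic. The binary structure determines the gain, and the dimension of
the odd structure determines the exponent. The main work is to make the first
quantity large while the second stays bounded.

Several ingredients are borrowed. Playing two characteristics against each
other goes back to Frankl and Wilson \cite{FW81} and Alon \cite{Alon98}, and
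Lubetzky and Stav \cite{LS09} brought it to index coding. In those
constructions the ranks over both fields are unbounded. The block
representations that we use are a directed form of those defining the
fractional Haemers bound \cite{Blasiak13,BC19}. We keep their normalized
dimension bounded by means of the multiplication property of algebraic geometry
codes, familiar from \cite{CC88,CC06}. One amplification step follows the
committee method of \cite{Bracha87} and the distance amplification of
\cite{ABNNR92}. The way we index groups and subfiles generalizes that of
\cite{KR18}.

Section~\ref{sec:formulation} gives the model and states the results.
Section~\ref{sec:scheme} turns a small coding problem into a protocol for any
number of servers, and Section~\ref{sec:construction} constructs the problem
that we need. Section~\ref{sec:converse} proves the lower bounds and discusses
the limitations. We conclude in Section~\ref{sec:conclusions}. Three lemmas are
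proved in the Appendix.

\section{Problem Formulation}
\label{sec:formulation}

We use the model of \cite{LMYA18,KR18} and write $[n]=\{1,\dots,n\}$. The
servers are indexed by $\Z_K$, and the input is split into $N$ subfiles.
Server $k$ reduces one output function, for which it requires the intermediate
value $\nu_{k,n}\in\{0,1\}^B$ of every subfile $n$. These values are arbitrary.
If each server reduces several functions, the shuffle can be repeated for each
of them.

Subfile $n$ is mapped on a set $\calT_n$ of exactly $r$ servers, each of which
then knows $\nu_{k,n}$ for all $k$. The integer $r$, with $1\le r<K$, is the
computation load. A bit of $\nu_{k,n}$ is \emph{needed} if $k\notin\calT_n$,
and we then say that server $k$ \emph{wants} it.

\begin{definition}
The communication load $L$ is the number of bits sent during the shuffle,
divided by $KNB$. A multicast bit is counted once.
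\end{definition}

\begin{definition}
\label{def:group}
A scheme is \emph{group-based} if its shuffle consists of \emph{sessions} of
the following kind. In a session, the members of a set of servers, its
\emph{group}, multicast a fixed number of bits to one another. Every needed bit
is assigned to one session, whose group contains the server that wants it. For
all values of the $\nu_{k,n}$, this server must recover the bit from its own map
outputs and the transcript of that session. We write $\calG$ for the collection
of distinct groups.

The scheme is \emph{one-shot} if each session sends only the XOR of the bits
assigned to it, and the server that wants any one of these bits has mapped the
subfiles of all the others.
\end{definition}

Thus $|\calG|$ is the number of communicators. A general session may be
interactive and nonlinear. The schemes of \cite{LMYA18,KR18} are one-shot, since
an XOR of packets can be read as many one-bit sessions, and their groups have
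$r+1$ and $r$ members, respectively. Counting groups is meaningful only under a
limit on their size, because otherwise a single group of all servers would do.

The next example shows the mechanism that we use in place of one-shot decoding.

\begin{example}
\label{eg:triples}
Name $b^3$ servers by the triples $v\in[b]^3$, and let $\mathrm{agr}(v,v')$ be
the number of coordinates in which $v$ and $v'$ agree. Suppose that server $v$
wants a packet $x_v$ and knows the packets $x_{v'}$ with
$\mathrm{agr}(v,v')=1$. For each $i\in[3]$ and $l\in[b]$, send the XOR of all
$x_{v'}$ with $v'_i=l$. Server $v$ adds the three transmissions that contain
$x_v$. The packet $x_{v'}$ appears in $\mathrm{agr}(v,v')$ of them, so only
$x_v$ and known packets survive. Hence $3b$ transmissions deliver $b^3$ packets.

The same side information has a short description modulo $3$. The number
$1-\mathrm{agr}(v,v')$ equals $1$ in $\F_3$ when $v=v'$, and it equals $0$ when
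server $v$ knows $x_{v'}$. It is an inner product of two vectors of length
$3b+1$, one determined by $v$ and the other by $v'$.
\end{example}

Section~\ref{sec:scheme} shows that the length of such a description controls
the exponent of $K$. In Example~\ref{eg:triples} this length still grows with
the gain. Our main result removes that dependence.

\begin{theorem}
\label{thm:main}
For every $\eps\in(0,1)$ there is a constant $C=\exp(O(\eps^{-3}))$ with the
following property. For all integers $1\le r<K$, there is a group-based scheme
with computation load $r$ and groups of at most $r+1$ servers such that
\[
L\le r^{-1+\eps},\qquad N\le K^{C},\qquad |\calG|\le K^{C}.
\]
All servers map equally many subfiles and send equally many packets, and every
packet is an XOR of whole intermediate values.
\end{theorem}

For $r\le K/2$, this load is within a factor $2r^{\eps}$ of the optimum over
all schemes. In the other direction we prove the following.

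\begin{theorem}
\label{thm:converse}
Let $j\ge2$ be an integer. Consider a group-based scheme with computation load
$r$ and groups of at most $s$ servers. Suppose that either
\begin{enumerate}
\item[(a)] $L\le\frac16 s^{-1+1/j}$, or
\item[(b)] the scheme is one-shot and $L\le 1/j$.
\end{enumerate}
Then, with $\theta=K/\big(3js(r+1)^{j-1}\big)$,
\[
|\calG|\ge\frac{\theta^{j}}{3j}
\qquad\text{and}\qquad
N\ge\frac{(\theta/r)^{j-1}}{3j}.
\]
\end{theorem}

Part (b) is in the spirit of \cite{YCTC17,SJTLD16} and is included for
comparison. Part (a) and Theorem~\ref{thm:main} together determine which loads
are compatible with a fixed polynomial budget.

\begin{corollary}
\label{cor:iff}
Let $1\le g(r)\le r$ for all $r\ge1$. Consider group-based schemes with
computation load $r$, groups of at most $r+1$ servers, and $L\le1/g(r)$. The
following are equivalent.
\begin{enumerate}
\item[(i)] For some constant $C$ and all $r<K$, there is such a scheme with
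$|\calG|\le K^C$.
\item[(ii)] For some constant $C$ and all $r<K$, there is such a scheme with
$N\le K^C$.
\item[(iii)] $\limsup_{r\to\infty}\log g(r)/\log r<1$.
\end{enumerate}
\end{corollary}

\section{Schemes for Coded Distributed Computation from Templates}
\label{sec:scheme}

\subsection{Primer on templates and their resolvable designs}

A template describes what happens inside one group. It does not depend on $K$.

\begin{definition}
A \emph{template} consists of finite sets $U$ of \emph{roles} and $V$ of
\emph{types}. For each $v\in V$ there is a packet $x_v$, wanted by a role
$\kappa(v)$ and known to a set of roles
$H(v)\subseteq U\setminus\{\kappa(v)\}$. The template has \emph{gain} $g$ if
there is a list of at most $|V|/g$ XORs of packets such that each $x_v$ is an
XOR of entries of the list and packets known to $\kappa(v)$.
\end{definition}

\begin{definition}
An \emph{$(h,t)$-representation} of a template over $\F_q$ consists of matrices
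$\bfP_u\in\F_q^{t\times ht}$ for $u\in U$ and $\bfD_v\in\F_q^{ht\times t}$ for
$v\in V$ such that
\begin{equation}
\label{eq:rep}
\bfP_{\kappa(v)}\bfD_v=\bfI_t,\qquad
\bfP_u\bfD_v=\mathbf{0}\ \text{ for all } u\in H(v).
\end{equation}
\end{definition}

Example~\ref{eg:triples} is a template with gain $b^2/3$ and a
$(3b+1,1)$-representation over $\F_3$.

A representation gives a resolvable design, that is, a family of blocks of
equal size that splits into partitions of the point set, called parallel
classes. Let $\xi\ge1$ be the least integer for which $A=q^{t\xi}$ is at least
$K$. We call the $A$ matrices in $\F_q^{t\times\xi}$ \emph{addresses}. The point
set is $\calY=\F_q^{ht\times\xi}$, of size $A^h$. For each type $v$, the
parallel class $\calP_v$ consists of the cosets in $\calY$ of the subspace
$\{\bfD_v\bfW:\bfW\in\F_q^{t\times\xi}\}$. By \eqref{eq:rep}, $\calP_v$ has
$A^{h-1}$ blocks, and each block $\Lambda\in\calP_v$ has two properties.
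\begin{itemize}
\item[(D1)] For $u\in H(v)$, the address $\bfP_u\bfY$ is the same for all
$\bfY\in\Lambda$.
\item[(D2)] As $\bfY$ runs through $\Lambda$, the matrix
$\bfP_{\kappa(v)}\bfY$ takes every address exactly once.
\end{itemize}

\begin{example}
\label{eg:clique}
Let $U=V=[g]$, $\kappa(v)=v$ and $H(v)=U\setminus\{v\}$. One XOR gives gain
$g$, and the unit vectors form a $(g,1)$-representation. The points are
$g$-tuples of addresses, and the blocks are axis-parallel lines. This is the
pattern in \cite{KR18}, where a group is a tuple of servers and the subfile
delivered to one member is determined by the other members.
\end{example}

\subsection{From templates to protocol specification}

Points will index sessions and blocks will index subfiles. Put
$p=\lfloor A/K\rfloor$, so that $A/2\le Kp\le A$. Choose $Kp$ addresses and
label them bijectively by the pairs $(k,l)\in\Z_K\times[p]$. Let $\srv(\bfW)=k$
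if $\bfW$ has a label $(k,l)$, and let $\srv(\bfW)=0$ if it has no label.

Algorithm~\ref{alg:protocol} specifies the protocol. It consists of $K$
cyclically shifted copies of one scheme, and server $i$ is the only sender in
copy $i$. The set in Step~3 exists, because by (D1) it is required to contain
at most $1+|H(v)|\le r$ servers. A server may hold several roles in one
session.

\begin{algorithm}[t]
\caption{Protocol obtained from a template}
\label{alg:protocol}
\begin{algorithmic}[1]
\State Input: integers $r<K$, and a template with $|H(v)|\le r-1$ for all $v$,
together with its list of XORs and a representation.
\State Split the file into subfiles $(i,v,\Lambda,l)$, where $i\in\Z_K$,
$v\in V$, $\Lambda\in\calP_v$ and $l\in[p]$.
\State For each $(v,\Lambda)$, fix an $r$-set $\calT(v,\Lambda)\subset\Z_K$
that contains $0$ and $\srv(\bfP_u\bfY)$ for all $u\in H(v)$ and
$\bfY\in\Lambda$.
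\State Map subfile $(i,v,\Lambda,l)$ on the servers in $i+\calT(v,\Lambda)$.
\For{each $i\in\Z_K$ and $\bfY\in\calY$}
\State Give each role $u$ to server $i+\srv(\bfP_u\bfY)$. These servers and
server $i$ form the group of session $(i,\bfY)$.
\State For each $v$, let $\Lambda$ be the block of $\calP_v$ containing $\bfY$.
If $\bfP_{\kappa(v)}\bfY$ has a label $(k,l)$, set
$x_v=\nu_{i+k,\,(i,v,\Lambda,l)}$. Otherwise set $x_v=0$.
\State Server $i$ multicasts the template's XORs of the packets $x_v$ to the
group.
\EndFor
\State Every server decodes and reduces.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of correctness and communication load analysis}

\begin{lemma}
\label{lem:lift}
Let $r<K$. Suppose that a template has gain $g$, has an $(h,t)$-representation
over $\F_q$, and satisfies $|H(v)|\le r-1$ for all $v$. Then
Algorithm~\ref{alg:protocol} is a group-based scheme with computation load $r$,
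groups of at most $|U|+1$ servers, and
\[
L\le 2/g,\qquad N\le|V|A^h,\qquad|\calG|\le KA^h,
\]
where $A\le q^tK$. All servers map equally many subfiles and send equally many
packets.
\end{lemma}

\begin{proof}
Consider session $(i,\bfY)$. Server $i$ has mapped every subfile whose first
index is $i$, so it can form the transmissions. If $u\in H(v)$, then by
Steps~3 and~4 the server with role $u$ has mapped $(i,v,\Lambda,l)$ for every
$l$, where $\Lambda$ is the block of $\calP_v$ containing $\bfY$. It therefore
knows $x_v$. Each role thus has the side information that the template
prescribes, and the server with role $\kappa(v)$ decodes $x_v$.

Now fix a server $k'$ and a subfile $n=(i,v,\Lambda,l)$. By (D2) there is
exactly one $\bfY\in\Lambda$ for which $\bfP_{\kappa(v)}\bfY$ has the label
$(k'-i,l)$. In session $(i,\bfY)$, server $k'$ has role $\kappa(v)$ and
$x_v=\nu_{k',n}$. Hence every intermediate value is delivered.

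There are $KA^h$ sessions, and $N=K|V|A^{h-1}p\le|V|A^h$. Each session sends at
most $|V|/g$ packets of $B$ bits, so
\[
L\le\frac{KA^h|V|/g}{KN}=\frac{A}{gKp}\le\frac2g .
\]
The bound on $A$ follows from the minimality of $\xi$. The last claim follows
from the cyclic symmetry in $i$.
\end{proof}

The exponent of $K$ in Lemma~\ref{lem:lift} depends on the ratio $h$ and not on
the dimension $ht$. We can therefore let $t$ grow with the gain, provided that
$q^t$ stays polynomial in $K$.

\section{Details of the Construction}
\label{sec:construction}

Throughout this section, $q=121$, $t=11^i$ for an integer $i\ge1$, and $m=9t$.

\subsection{Sets that imitate zero}

\begin{definition}
Let $\Omega$ be a finite alphabet containing a letter $0$. A set
$S\subseteq\Omega^m$ \emph{imitates zero to order $d$} if
\[
\sum_{z\in S}f(z)=f(0,\dots,0)
\]
for every $f:\Omega^m\to\F_2$ that depends on at most $d$ coordinates.
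\end{definition}

We want a set that imitates zero to an order close to $m$, yet is separated from
zero over $\F_q$ by a matrix equation of rank proportional to $m$. The first
property will give the gain and the second will give the representation. We
begin with the matrix equation. Recall that a nonempty subset of $\F_q^m$ is an
orthogonal array of strength $d$ if, on any $d$ coordinates, all $q^d$ patterns
occur equally often.

\begin{lemma}
\label{lem:ag}
There are column vectors $\bfe_j,\bff_j\in\F_q^t$, $j\in[m]$, such that
\[
\calC=\Big\{\alpha\in\F_q^m:\ \sum_{j=1}^m\alpha_j\bfe_j\bff_j^T=\bfI_t\Big\}
\]
is a coset of a linear code and an orthogonal array of strength $4t$.
\end{lemma}

The proof is in the Appendix. Although $0\notin\calC$, a part of $\calC$
imitates zero. This is where we use that $q$ is odd.

\begin{lemma}
\label{lem:oa}
Some subset $S_0\subseteq\calC$ imitates zero to order $2t$.
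\end{lemma}

\begin{proof}
All sums below are in $\F_2$. For $E\subseteq[m]$ let
$\psi_E(\alpha)=\prod_{j\in E}\mathbf{1}\{\alpha_j\ne0\}$, and put
\[
S_0=\Big\{\alpha\in\calC:\ \sum_{|E|\le2t}\psi_E(\alpha)=1\Big\}.
\]
Let $f$ depend only on the coordinates in $E'$, where $|E'|\le2t$. If
$|E|\le 2t$, then the number of words of $\calC$ with a given pattern on
$E\cup E'$ is a power of $q$, and hence odd. Therefore
\[
\sum_{\alpha\in S_0}f(\alpha)
=\sum_{|E|\le2t}\ \sum_{\alpha\in\F_q^{E\cup E'}}f(\alpha)\psi_E(\alpha).
\]
If $E$ contains an index $j\notin E'$, summing over $\alpha_j$ gives the even
factor $q-1$. Only the sets $E\subseteq E'$ remain, and they contribute
\[
\sum_{\alpha\in\F_q^{E'}}f(\alpha)\prod_{j\in E'}
\big(1+\mathbf{1}\{\alpha_j\ne0\}\big)=f(0).\qedhere
\]
\end{proof}

The order $2t$ is only $2m/9$. We raise it by spreading each symbol $\alpha_j$
over a small committee of coordinates, in such a way that the symbol is
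invisible unless the whole committee is observed. The proof of the resulting
lemma is in the Appendix.

\begin{lemma}
\label{lem:amplify}
Let $\eta\in(0,1)$, $c=\lceil7/\eta\rceil$ and $\Omega=\F_q^c$. There are a set
$S\subseteq\Omega^m$ and functions $\sigma_1,\dots,\sigma_m:\Omega^m\to\F_q$
such that
\begin{enumerate}
\item $S$ imitates zero to order $\lfloor(1-\eta)m\rfloor$;
\item each $\sigma_j$ depends on at most $c$ coordinates, and $\sigma_j(0)=0$;
\item $\sum_j\sigma_j(z)\bfe_j\bff_j^T=\bfI_t$ for every $z\in S$.
\end{enumerate}
\end{lemma}

\subsection{Description of the template}

Fix $\eta$, $c$, $\Omega$, $S$ and the $\sigma_j$ as in
Lemma~\ref{lem:amplify}, and write $\omega=|\Omega|$. Let $b\ge2$ be an integer
and let $a=(\omega-1)(b-1)+1$. Let $V_0\subset\Omega^a$ be the set of words in
which the letter $0$ occurs once and every other letter occurs $b-1$ times.
Define
\[
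U=[a]^m,\qquad V=V_0^m .
\]
A type $v=(v_1,\dots,v_m)$ is a list of $m$ words, and a role $u$ points to one
position in each word. Let $z(u,v)\in\Omega^m$ be the letters that it reads
there, so that $z(u,v)_i$ is the letter of $v_i$ at position $u_i$. Let
$\kappa(v)$ be the unique role with $z(\kappa(v),v)=0$, and let
\[
H(v)=\{u\in U:\ z(u,v)\in S\}.
\]
Parts 2 and 3 of Lemma~\ref{lem:amplify} show that $0\notin S$, so
$\kappa(v)\notin H(v)$.

\begin{lemma}
\label{lem:template}
This template has gain $(b^{1-\eta}/\omega)^m$ and a
$(1+9a^c,\,t)$-representation over $\F_q$.
\end{lemma}

\begin{proof}
We first prove the gain. For a letter $\lambda\ne0$, call two words of $V_0$
\emph{$\lambda$-equivalent} if they become equal when the $0$ in each is
replaced by $\lambda$. Every class has $b$ words; these classes are multicast
sets of the kind used in \cite{MN14}. If two different words are
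$\lambda$-equivalent, then each has the letter $\lambda$ where the other has
its $0$.

Let $\bfJ_\lambda$ be the $V_0\times V_0$ matrix over $\F_2$ of this equivalence
relation, and let $\bfX_\lambda=\bfI+\bfJ_\lambda$. Put $\bfJ_0=\bfX_0=\bfI$.
For $z\in\Omega^m$, define the $V\times V$ matrices
\[
\bfJ_z=\bfJ_{z_1}\otimes\dots\otimes\bfJ_{z_m},\qquad
\bfX_z=\bfX_{z_1}\otimes\dots\otimes\bfX_{z_m}.
\]
Suppose that $\bfX_z(v,v')=1$. If $z_i=0$, then $v'_i=v_i$. Otherwise $v'_i$
and $v_i$ are different and $z_i$-equivalent. In both cases $v'_i$ has the
letter $z_i$ where $v_i$ has its $0$, so $z(\kappa(v),v')=z$. Let
$\bfx=(x_v)_{v\in V}$. It follows that for $z\in S$, the entry $(\bfX_z\bfx)_v$
is an XOR of packets known to $\kappa(v)$.

Write $y\preceq z$ if $y_i\in\{0,z_i\}$ for all $i$. Expanding the product
gives $\bfX_z=\sum_{y\preceq z}\bfJ_y$. Hence
$\sum_{z\in S}\bfX_z=\sum_y\chi(y)\bfJ_y$, where $\chi(y)$ is the parity of the
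number of $z\in S$ with $y\preceq z$. The condition $y\preceq z$ involves only
$\wt(y)$ coordinates of $z$, where $\wt$ is the Hamming weight. Since $S$
imitates zero, $\chi(0)=1$, and $\chi(y)=0$ for $0<\wt(y)\le(1-\eta)m$. Thus
\begin{equation}
\label{eq:decode}
\bfx=\sum_{z\in S}\bfX_z\bfx\ +\sum_{\wt(y)>(1-\eta)m}\chi(y)\,\bfJ_y\bfx .
\end{equation}
The matrix $\bfJ_y$ has $|V|/b^{\wt(y)}$ distinct rows. Put the corresponding
XORs on the list, for every $y$ with $\wt(y)>(1-\eta)m$. The list has at most
$\omega^m|V|/b^{(1-\eta)m}$ entries, and row $v$ of \eqref{eq:decode} is the
required decoding rule for $x_v$.

We now construct the representation. The value $\sigma_j(z(u,v))$ depends on
$u$ only through a fixed set of at most $c$ coordinates, which have at most
$a^c$ joint values. We can therefore write
\[
\sigma_j(z(u,v))=\bfp_j(u)^T\bfd_j(v),\qquad
\bfp_j(u),\bfd_j(v)\in\F_q^{a^c},
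\]
where $\bfp_j(u)$ is the unit vector that indicates the joint value. Set
\begin{align*}
\bfP_u&=\big[\,\bfI_t,\ \bfe_1\bfp_1(u)^T,\ \dots,\ \bfe_m\bfp_m(u)^T\,\big],\\
\bfD_v&=\big[\,\bfI_t,\ -\bff_1\bfd_1(v)^T,\ \dots,\ -\bff_m\bfd_m(v)^T\,\big]^T.
\end{align*}
The matrix $\bfP_u$ has $t+ma^c=(1+9a^c)t$ columns, and
\[
\bfP_u\bfD_v=\bfI_t-\sum_{j=1}^m\sigma_j(z(u,v))\,\bfe_j\bff_j^T .
\]
By Lemma~\ref{lem:amplify}, this is $\bfI_t$ when $z(u,v)=0$, and it is zero
when $z(u,v)\in S$.
\end{proof}

For fixed $\eta$ and a sufficiently large fixed $b$, the gain grows
exponentially in $m$, while $h=1+9a^c$ does not depend on $m$.

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\eps/2$, which fixes $c$ and $\omega=121^c$. Put
$\rho_0=(4\omega^2)^{1/\eta}$ and $r_0=\rho_0^{99}$. Both are
$\exp(O(\eps^{-2}))$.

If $r<r_0$, use the scheme of \cite{LMYA18} with $r$ subfiles for each $r$-set
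of servers, so that no intermediate value has to be split. It is symmetric in
the servers and has load $\frac1r(1-\frac rK)$. It uses $r\binom Kr$ subfiles
and $\binom K{r+1}$ groups of size $r+1$, and both numbers are at most
$K^{r_0+1}$.

Suppose that $r\ge r_0$. Take the largest $m=9\cdot11^i$, $i\ge1$, for which
$\rho=r^{1/m}$ is at least $\rho_0$. Then $\rho_0\le\rho<\rho_0^{11}$. Let
$b=\lfloor\rho/\omega\rfloor$, so that $b\ge\rho/(2\omega)\ge2$ and
$a\le\omega b\le\rho$. The template of Lemma~\ref{lem:template} has
$|U|=a^m\le r$, and hence $|H(v)|\le r-1$. Lemma~\ref{lem:lift} gives a scheme
with groups of at most $r+1$ servers and
\[
L\le2\big(\omega b^{\eta-1}\big)^m\le\big(4\omega^2\rho^{\eta-1}\big)^m
\le\rho^{(2\eta-1)m}=r^{-1+\eps}.
\]
Since $q^t\le\omega^m\le r<K$, we have $A\le K^2$ and
$|V|\le\omega^{am}\le K^a$. Therefore $N\le K^{a+2h}$ and
$|\calG|\le K^{1+2h}$. Finally, $a<\rho_0^{11}$ and $c=O(1/\eps)$, so
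$h=1+9a^c\le\exp(O(\eps^{-3}))$, uniformly in $r$ and $K$.
\end{proof}

\section{Converse Results and Discussion}
\label{sec:converse}

\subsection{Lower bounds on the numbers of groups and subfiles}

The lower bounds rest on the following configuration.

\begin{definition}
Needed bits of $\nu_{k_1,n_1},\dots,\nu_{k_j,n_j}$, one from each value, form a
\emph{chain} of length $j$ if $k_1,\dots,k_{i-1}\in\calT_{n_i}$ for every
$i\in[j]$.
\end{definition}

The servers of a chain are distinct, because $k_i\notin\calT_{n_i}$. The next
lemma, proved in the Appendix, says that an efficient session contains long
chains, whatever code it uses.

\begin{lemma}
\label{lem:chain}
Consider a session that sends $\ell$ bits in a group of at most $s$ servers.
Let $\calB$ be a set of bits assigned to it that contains no chain of length
$j\ge2$. Then $|\calB|\le3s^{1-1/j}\ell$.
\end{lemma}

We now show that, for most bits, each new member of a chain cannot be predicted
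from the earlier members. Each link then costs a factor of order $K$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\delta=1/(3j)$, so that $s\theta(r+1)^{j-1}=\delta K$. The bounds are
trivial if $\theta<1$. Assume that $\theta\ge1$, which implies $r\le\delta K$.

The \emph{weight} of a set of bits is its size divided by $KNB$, and the weight
of a session is that of the bits assigned to it. For a set $Z$ of servers, let
$\mu(Z)\le1$ be the total weight of the sessions whose group contains $Z$. Call
a server $k$ \emph{predictable from $Z$} if $\mu(Z)>0$ and
$\mu(Z\cup\{k\})\ge\mu(Z)/\theta$. Since
$\sum_k\mu(Z\cup\{k\})\le s\mu(Z)$, at most $s\theta$ servers are predictable
from any one set.

Call a bit of $\nu_{k,n}$ \emph{typical} if it is needed and $k$ is not
predictable from any subset of $\calT_n$ of size at most $j-1$. There are at
most $(r+1)^{j-1}$ such subsets. For each $n$, the two conditions exclude at
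most $r+\delta K\le2\delta K$ servers $k$. The typical bits therefore have
weight at least $1-2\delta$.

Call a session \emph{rich} if its typical bits contain a chain of length $j$,
and let $W$ be the total weight of the rich sessions. Every other session has
at most $\gamma$ typical bits per transmitted bit, where $\gamma$ is as
follows. In case (a), Lemma~\ref{lem:chain} gives $\gamma=3s^{1-1/j}$. In case
(b) we can take $\gamma=j-1$, since any $j$ bits of a one-shot session form a
chain. In both cases
\[
1-2\delta-W\le\gamma L\le1-\frac1j=1-3\delta,
\]
so $W\ge\delta$.

Take a rich session with group $G$ and a chain of $j$ of its typical bits. Let
$Z_0=\emptyset$ and $Z_i=\{k_1,\dots,k_i\}\subseteq G$. Then
$Z_{i-1}\subseteq\calT_{n_i}$ and $\mu(Z_{i-1})>0$. Since the $i$-th bit is
typical, $\mu(Z_i)<\mu(Z_{i-1})/\theta$. Thus $\mu(Z_i)<\theta^{-i}$ for all
$i\in[j]$.

In particular $\mu(G)\le\mu(Z_j)<\theta^{-j}$. Summing over the distinct groups
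of rich sessions gives $W\le|\calG|\theta^{-j}$. Moreover, $G$ contains
$Z_{j-1}$, which is a $(j-1)$-subset of some $\calT_n$ and satisfies
$\mu(Z_{j-1})<\theta^{-(j-1)}$. There are at most $Nr^{j-1}$ such sets, so
$W\le N(r/\theta)^{j-1}$. Both bounds now follow from $W\ge\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If (iii) holds, there is an $\eps\in(0,1)$ with $g(r)\le r^{1-\eps}$ for all
but finitely many $r$. Use Theorem~\ref{thm:main} for these $r$, and the scheme
of \cite{LMYA18} for the finitely many others. This gives (i) and (ii).

If (iii) fails, then for every $j\ge2$ some $r$ satisfies
$g(r)\ge6(r+1)^{1-1/j}$. Fix this $r$ and let $K\to\infty$.
Theorem~\ref{thm:converse}(a) with $s=r+1$ gives $|\calG|=\Omega(K^j)$ and
$N=\Omega(K^{j-1})$. As $j$ is arbitrary, (i) and (ii) both fail.
\end{proof}

\subsection{Discussion}

The use of two characteristics is essential to our method, by the usual product
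inequality for minrank. The decoding rules of a template with gain $g$ give a
binary $V\times V$ matrix $\bfM$ of rank at most $|V|/g$. Its diagonal entries
are $1$, and any other entry $(v,v')$ is zero unless $\kappa(v)\in H(v')$. If
the template had an $(h,t)$-representation in characteristic $2$, the block
matrix with blocks $\bfM(v,v')\bfP_{\kappa(v)}\bfD_{v'}$ would be the identity
of order $|V|t$ and would have rank at most $(|V|/g)ht$. This forces $h\ge g$,
which is no better than Example~\ref{eg:clique}.

Theorem~\ref{thm:main} also applies to coded caching. Read $\nu_{k,n}$ as the
$n$-th piece of the file requested by user $k$, and let the users in $\calT_n$
cache the $n$-th piece of every file. For each cache fraction $r/K$, with
$1\le r<K$ an integer, this gives rate at most $Kr^{-1+\eps}$ with
subpacketization at most $K^C$.

Our results have two main limitations. First, the constants are very large. The
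proof of Theorem~\ref{thm:main} uses the new template only when $r$ exceeds a
threshold of size $\exp(\Theta(\eps^{-2}))$. We have not implemented it, and we
claim no speedup on clusters of the size tested in \cite{KR18}. For
$\eps<1/2$, Theorem~\ref{thm:converse}(a) shows that the best exponent $C$ is at
least $1/\eps-1$, which is far from our upper bound.

Second, the converse applies to group-based schemes in which every subfile is
mapped exactly $r$ times. It does not cover receivers that combine the
transcripts of different groups, and it weakens when groups may be much larger
than $r$. We do not know whether load $O(1/r)$ is possible with a fixed exponent
in those settings.

\section{Conclusions}
\label{sec:conclusions}

The numbers of subfiles and multicast groups in coded distributed computing do
not have to grow exponentially with the coding gain. For every fixed $\eps>0$,
load $r^{-1+\eps}$ is achievable for all $r<K$ with polynomially many of each,
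using XORs within groups of at most $r+1$ servers. When such groups decode
separately and every subfile is mapped $r$ times, no code inside the groups can
reach load $r^{-1+o(1)}$ with a fixed exponent. Finding templates with small $h$
at moderate $r$ is the natural next step toward practical use.

\appendix

\subsection*{Proof of Lemma~\ref{lem:ag}}

We use the tower of Garcia and Stichtenoth \cite{GS96}. For every prime power
$\ell$ and every $i\ge1$, it provides a function field with constant field
$\F_{\ell^2}$, genus at most $\ell^i$, and at least $(\ell-1)\ell^i$ rational
places. For $\ell=11$, the genus is at most $t$ and there are at least
$10t\ge m+1$ rational places. Choose distinct rational places
$R_0,R_1,\dots,R_m$.

By Riemann's inequality, the space $\calL(2tR_0)$ contains $t$ linearly
independent functions $\varphi_1,\dots,\varphi_t$. Let
\[
\bfe_j=(\varphi_1(R_j),\dots,\varphi_t(R_j))^T,\qquad j\in[m].
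\]
A product of two functions in $\calL(2tR_0)$ lies in $\calL(4tR_0)$. A nonzero
function in the latter space vanishes at no more than $4t$ of the places
$R_1,\dots,R_m$.

For $\beta\in\F_q^m$, let $\bfM(\beta)=\sum_j\beta_j\bfe_j\bfe_j^T$. We claim
that this matrix is invertible for some $\beta$. Fix a nonzero
$\bfy\in\F_q^t$. The linear map $\beta\mapsto\bfM(\beta)\bfy$ is onto $\F_q^t$.
Otherwise some nonzero $\bfy'$ would satisfy
$(\bfe_j^T\bfy')(\bfe_j^T\bfy)=0$ for all $j$, and a product of two nonzero
functions of $\calL(2tR_0)$ would vanish at all $m>4t$ places. For uniformly
random $\beta$, therefore, $\bfM(\beta)\bfy=0$ has probability $q^{-t}$. A union
bound over the $q^t-1$ nonzero vectors $\bfy$ proves the claim.

Fix such a $\beta$ and let $\bff_j^T=\bfe_j^T\bfM(\beta)^{-1}$. Then
\[
\calC=\{\alpha:\bfM(\alpha)=\bfM(\beta)\}=\beta+\calD^\perp,
\]
where $\calD$ is the code spanned by the evaluation vectors of the products
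$\varphi_l\varphi_{l'}$. Every nonzero word of $\calD$ has weight at least
$m-4t=5t$. Hence the projection of $\calD^\perp$ to any $4t$ coordinates is
onto, and $\calC$ is an orthogonal array of strength $4t$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:amplify}}

Choose independent uniformly random permutations $\pi_1,\dots,\pi_c$ of $[m]$,
and define the committees $\Gamma_j=\{\pi_1(j),\dots,\pi_c(j)\}$. Let
$E,E'\subseteq[m]$ satisfy $|E|\le(1-\eta)m$ and $|E'|=2t$. The probability that
$\Gamma_j\subseteq E$ for all $j\in E'$ is at most
$(1-\eta)^{2tc}\le e^{-14t}$. There are at most $4^m=4^{9t}<e^{13t}$ pairs
$(E,E')$. We can therefore fix the permutations so that, for every $E$ with
$|E|\le(1-\eta)m$, fewer than $2t$ indices $j$ satisfy $\Gamma_j\subseteq E$.

A word $z\in\Omega^m$ consists of $mc$ field elements $z_{i,l}$, with
$i\in[m]$ and $l\in[c]$. These are partitioned into the $m$ vectors
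\[
z^{(j)}=(z_{\pi_1(j),1},\dots,z_{\pi_c(j),c}),\qquad j\in[m].
\]
Let $\sigma_j(z)$ be the first nonzero entry of $z^{(j)}$, or $0$ if there is
none. This proves part 2.

Let $\Sigma(0)=\{0\}^c$. For $\lambda\in\F_q\setminus\{0\}$, let
$\Sigma(\lambda)$ be the set of nonzero vectors in $\{0,\lambda\}^c$. These sets
are pairwise disjoint. If $f:\F_q^c\to\F_2$ ignores at least one coordinate,
then
\begin{equation}
\label{eq:share}
\sum_{y\in\Sigma(\lambda)}f(y)=f(0)\qquad\text{for all }\lambda\in\F_q .
\end{equation}
This is clear for $\lambda=0$. For $\lambda\ne0$ it holds because the terms of
the sum over all of $\{0,\lambda\}^c$ cancel in pairs.

For $\alpha\in\F_q^m$, let $S(\alpha)$ be the set of $z$ with
$z^{(j)}\in\Sigma(\alpha_j)$ for all $j$. Let $S$ be the disjoint union of the
sets $S(\alpha)$ over $\alpha\in S_0$, with $S_0$ as in Lemma~\ref{lem:oa}. For
$z\in S(\alpha)$ we have $\sigma_j(z)=\alpha_j$. Since $S_0\subseteq\calC$,
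part 3 follows.

For part 1, let $f:\Omega^m\to\F_2$ depend only on the coordinates in $E$, where
$|E|\le(1-\eta)m$. Put $F(\alpha)=\sum_{z\in S(\alpha)}f(z)$. If
$\Gamma_j\not\subseteq E$, then $f$ ignores an entry of $z^{(j)}$. By
\eqref{eq:share}, summing over $z^{(j)}\in\Sigma(\alpha_j)$ is then the same as
setting $z^{(j)}=0$, so $F$ does not depend on $\alpha_j$. Thus $F$ depends on
fewer than $2t$ coordinates, and Lemma~\ref{lem:oa} gives
\[
\sum_{z\in S}f(z)=\sum_{\alpha\in S_0}F(\alpha)=F(0)=f(0).
\]
This completes the proof. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:chain}}

We combine the acyclic bound for index coding \cite{BBJK11} with the
random-ordering proof of Tur\'an's theorem \cite{AS}. Order a set $Z$ of
servers. Call a bit of $\calB$ \emph{exposed} if it is wanted by a server of $Z$
and its subfile is not mapped on any earlier server of $Z$.

At most $\ell$ bits are exposed. To see this, set all other bits of all
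intermediate values to zero. The only exposed bits among the map outputs of a
server of $Z$ are wanted by earlier servers. We can therefore run the decoders
in order and recover all exposed bits from the $\ell$-bit transcript alone.

In particular, no server wants more than $\ell$ bits of $\calB$. Assume that
$\calB\ne\emptyset$, so that $\ell\ge1$. Let $\gamma=|\calB|/\ell\le s$ and
$\Delta=2s/\gamma\ge2$. Let $Z_0$ be the set of servers that want at least
$\ell/\Delta=|\calB|/(2s)$ bits of $\calB$. Together they want at least half of
$\calB$, so $|Z_0|\ge\gamma/2$.

Let $Z\subseteq Z_0$ be nonempty, and order it uniformly at random. A bit of
$\calB$ that belongs to $\nu_{k,n}$, with $k\in Z$, is exposed with probability
$1/(1+|Z\cap\calT_n|)$. There are at least $|Z|\ell/\Delta$ such bits, and the
probabilities add up to at most $\ell$. Hence one of these bits satisfies
\begin{equation}
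\label{eq:step}
|Z|\le\Delta\,(1+|Z\cap\calT_n|).
\end{equation}

Starting with $i=1$, and for as long as $Z_{i-1}$ is nonempty, choose such a bit
for $Z=Z_{i-1}$. Call its subfile $n_i$, and put $Z_i=Z_{i-1}\cap\calT_{n_i}$.
If $Z_{j-1}$ were nonempty, the first $j$ chosen bits, read in reverse order,
would form a chain. So $Z_i=\emptyset$ for some $i\le j-1$, and \eqref{eq:step}
gives
\[
\gamma/2\le|Z_0|\le\Delta+\dots+\Delta^{j-1}\le2(2s/\gamma)^{j-1}.
\]
Therefore $\gamma^j\le2^{j+1}s^{j-1}$, and
$\gamma\le2^{1+1/j}s^{1-1/j}\le3s^{1-1/j}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{DeanG08}
J.~Dean and S.~Ghemawat, ``MapReduce: Simplified data processing on large
clusters,'' \emph{Commun. ACM}, vol.~51, no.~1, 2008.

\bibitem{MN14}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE
Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{LMYA18}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff
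between computation and communication in distributed computing,'' \emph{IEEE
Trans. Inf. Theory}, vol.~64, no.~1, 2018.

\bibitem{KR18}
K.~Konstantinidis and A.~Ramamoorthy, ``Leveraging coding techniques for
speeding up distributed computing,'' arXiv:1802.03049, 2018.

\bibitem{KR20}
K.~Konstantinidis and A.~Ramamoorthy, ``Resolvable designs for speeding up
distributed computing,'' arXiv:1908.05666, 2019.

\bibitem{WCJ20}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``A new combinatorial coded design for
heterogeneous distributed computing,'' arXiv:2007.11116, 2020.

\bibitem{FLCD}
N.~Woolsey, X.~Wang, R.-R. Chen, and M.~Ji, ``FLCD: A flexible low complexity
design of coded distributed computing,'' arXiv:2008.05631, 2020.

\bibitem{SZG18}
C.~Shangguan, Y.~Zhang, and G.~Ge, ``Centralized coded caching schemes: A
hypergraph theoretical approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~64,
no.~8, 2018.

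\bibitem{STD17}
K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis, ``Coded caching with linear
subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' in \emph{Proc.
IEEE ISIT}, 2017.

\bibitem{WPC26}
J.~Wang, G.~Pang, M.~Cheng, J.~Wu, and X.~Cao, ``Coded caching with linear
subpacketization via Hamming distance and linear codes,'' arXiv:2611.37824,
2026.

\bibitem{YCTC17}
Q.~Yan, M.~Cheng, X.~Tang, and Q.~Chen, ``On the placement delivery array design
for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory},
vol.~63, no.~9, 2017.

\bibitem{SJTLD16}
K.~Shanmugam, M.~Ji, A.~M. Tulino, J.~Llorca, and A.~G. Dimakis,
``Finite-length analysis of caching-aided coded multicasting,'' \emph{IEEE
Trans. Inf. Theory}, vol.~62, no.~10, 2016.

\bibitem{FW81}
P.~Frankl and R.~M. Wilson, ``Intersection theorems with geometric
consequences,'' \emph{Combinatorica}, vol.~1, no.~4, 1981.

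\bibitem{Alon98}
N.~Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol.~18,
no.~3, 1998.

\bibitem{LS09}
E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the linear
optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.

\bibitem{Blasiak13}
A.~Blasiak, ``A graph-theoretic approach to network coding,'' Ph.D.
dissertation, Cornell University, 2013.

\bibitem{BC19}
B.~Bukh and C.~Cox, ``On a fractional version of Haemers' bound,'' \emph{IEEE
Trans. Inf. Theory}, vol.~65, no.~6, 2019.

\bibitem{CC88}
D.~V. Chudnovsky and G.~V. Chudnovsky, ``Algebraic complexities and algebraic
curves over finite fields,'' \emph{J. Complexity}, vol.~4, no.~4, 1988.

\bibitem{CC06}
H.~Chen and R.~Cramer, ``Algebraic geometric secret sharing schemes and secure
multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.

\bibitem{Bracha87}
G.~Bracha, ``An $O(\log n)$ expected rounds randomized Byzantine generals
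protocol,'' \emph{J. ACM}, vol.~34, no.~4, 1987.

\bibitem{ABNNR92}
N.~Alon, J.~Bruck, J.~Naor, M.~Naor, and R.~M. Roth, ``Construction of
asymptotically good low-rate error-correcting codes through pseudo-random
graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.

\bibitem{GS96}
A.~Garcia and H.~Stichtenoth, ``On the asymptotic behaviour of some towers of
function fields over finite fields,'' \emph{J. Number Theory}, vol.~61, no.~2,
pp.~248--273, 1996.

\bibitem{BBJK11}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side
information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{AS}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th~ed. Wiley,
2016.

\end{thebibliography}

\end{document}
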